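# THE DOUBLY LOGARITHMIC PRICE OF MUTUAL-INFORMATION PRIVACY IN LIPSCHITZ ONLINE CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We bound how much the minimax regret of online convex optimization can grow when each user releases at most $C$ nats about its loss. The domain lies in the unit ball of $\mathbb R^d$, the losses come from a known class of convex 1-Lipschitz functions with non-private regret $R_T$, and $C\le d+\log\log T$. For every class of generalized linear losses, the private regret is $O\big((d+\log\log T)(R_T+d)/C\big)$, with a universal constant. For an arbitrary class in fixed dimension, it is $O\big((\log\log T)^2(R_T+1)/C\big)$. The first bound is sharp: for large $T$ and $d,1/C\le T^{1/10}$, least squares has private regret $\Theta\big(d(d+\log\log T)\log T/C\big)$. Privacy can therefore cost more than a constant factor, even in one dimension. Our algorithms are obtained by minimax duality and are not claimed to be efficient.

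***Index Terms***— Online learning, local privacy, channel capacity, minimax regret, linear regression.

## 1. INTRODUCTION

This paper concerns the cost of privacy in online learning when the users do not trust the learner. In online convex optimization (OCO), each user holds a convex loss, and the learner commits to a parameter before hearing from that user. The loss encodes personal data, such as the features and label of a regression problem. The user can protect these data by randomizing its message, and mutual information measures what still leaks.

Zhang and Venkitasubramaniam [1] showed that Gaussian noise added to a subgradient keeps the leakage below any prescribed $C$. It changes the $O(\sqrt T)$ regret bound of gradient descent only by a constant factor. However, a particular class of losses may have regret far below $\sqrt T$, and noise of fixed variance can destroy this advantage (Section 4). This raises a general question: with the best mechanism, does mutual-information privacy cost only a constant factor on *every* class?

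We show that it does not, but that the price is at most doubly logarithmic in the horizon, up to a square. Consider a known class of convex 1-Lipschitz losses on a convex subset of the unit ball. Let $R_T$ be its non-private minimax regret, let $\kappa=d+\log\log T$, and let $C\le\kappa$.

- The private regret is $O\big((\kappa/C)(R_T+d+\mathcal E)\big)$, where $\mathcal E$ is an entropy sum that does not depend on $T$ (Theorem 2). We have $\mathcal E=O(d)$ for all generalized linear losses, and hence for every class when $d=1$.
- For every class in fixed dimension, the private regret is $O\big((\log\log T)^2(R_T+1)/C\big)$. One factor $\log\log T$ disappears if $R_T$ grows polynomially (Theorem 4).
- Least squares attains the factor $\kappa/C$, up to a universal constant, when $T$ is large and $d,1/C\le T^{1/10}$ (Theorem 5).

The upper bounds do not require a formula for $R_T$. We smooth the value function of the non-private game and deduce that, in any class with small regret, gradient noise is offset by curvature. Each user sends a coarse floating-point gradient. It also sends occasional reports about its curvature, which keep the comparator from avoiding that curvature unnoticed. The exponent of the floating-point number costs $\log\log T$ nats, and the lower bound shows that this cost is unavoidable.

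**Related work**

Besides [1], the closest works treat particular classes. Duchi, Jordan and Wainwright [2] study Lipschitz convex risk minimization under mutual-information and differential privacy. Acharya et al. [3] give lower bounds for convex and strongly convex optimization with private or quantized gradients. Barnes and Özgür [4] bound Fisher information by mutual information for sub-Gaussian scores, which accounts for the term $d$ in $\kappa$. The term $\log\log T$ comes from scores that are far from sub-Gaussian. We know of no earlier comparison of private and non-private regret at this precision for arbitrary classes.

Local differential privacy is a stronger requirement and can destroy fast rates [5]. Central differential privacy [6, 7] assumes a trusted learner. Without privacy, the effect of curvature on regret is studied in [8, 9, 10].

Several of our tools are borrowed. We pass to a Bayesian problem as in [9, 11], use the value of the game as a potential as in [12], and smooth by a random linear perturbation as in [13]. Lemma 2 is an offset inequality in the spirit of [14]. Our gradient code is a variant of the norm-and-direction quantizers of [15, 16].

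## 2. MUTUAL-INFORMATION-PRIVATE ALGORITHM FOR A GIVEN LOSS CLASS

**Definition 1** (Private OCO). *Let $\mathcal S$ be a compact convex subset of the Euclidean unit ball of $\mathbb R^d$, and let $\mathcal F$ be a nonempty class of convex 1-Lipschitz functions on $\mathcal S$. Losses $f_1,\dots,f_T\in\mathcal F$ are fixed in advance. In round $t$ the learner uses past messages and its own randomness to choose $w_t\in\mathcal S$ and a channel. User $t$ passes $f_t$ through the channel and returns the output $Y_t$. The regret is*
$$\max_{u\in\mathcal S}\ \mathbb E\sum_{t=1}^T[f_t(w_t)-f_t(u)].$$
*An algorithm is **$C$-private** if every channel it can choose satisfies $I(f;Y)\le C$ for every input distribution. We write $R_T(\mathcal F,C)$ for the minimax regret of $C$-private algorithms, and $R_T(\mathcal F)$ for the minimax regret when $Y_t=f_t$.*

The Gaussian mechanism of [1] is private in exactly this sense.

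Without privacy, deterministic learners suffice, since $w_t$ can be replaced by its mean. Also, if $u$ is the best point so far and $w$ is the next play, then some past loss has $f(w)\ge f(u)$. Repeating this loss does not decrease the regret. Hence the worst-case regret of a deterministic learner is nondecreasing in time, and so is $R_T(\mathcal F)\ge0$.

Logarithms are natural, $c$ denotes positive universal constants, and $c_d$ denotes constants depending only on $d$. Throughout, $T\ge3$ and
$$\kappa=d+\log\log T,\qquad 0<C\le\kappa,\qquad n=\lceil CT/\kappa\rceil .$$
We let $R$ be any number with $R\ge R_n(\mathcal F)$. For example, $R=R_T(\mathcal F)$ is allowed.

**Definition 2** (Entropy sum). *Let $\mathcal N(h)$ be the least number of parts in a partition of $\mathcal F$ such that $\max(f-f')-\min(f-f')\le h$ whenever $f,f'$ share a part. Put*
$$\mathcal E(\mathcal F)=\sum_{j\ge1}j^32^{-j}\log\mathcal N(2^{-j}).$$

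A *generalized linear loss* is a function $\phi(\langle x,w\rangle)$ with $|x|\le1$ and $\phi$ convex and 1-Lipschitz on $[-1,1]$. Both $x$ and $\phi$ may vary between users. Up to additive constants, such functions $\phi$ have sup-norm entropy at most $ch^{-1/2}$ at scale $h$ [17]. Thus every class of these losses has $\mathcal E\le cd$.

**Two reductions.** By the Arzelà–Ascoli theorem, $\mathcal N(1/T)$ is finite. Each user may replace its loss by a representative of its part, which changes the regret by at most 1. We therefore assume that $\mathcal F$ is finite.

The regret vectors of $C$-private algorithms, indexed by $\mathcal F^T$, then form a convex set in a finite-dimensional space. By the minimax theorem, it suffices to give, for each prior on $\mathcal F^T$, a $C$-private algorithm with small average regret. Fix a prior, and let the random point $u$ be a minimizer of $\sum_tf_t$.

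**Notation.** Let $\mathbb E_{t-1}$ denote expectation given the learner's history before round $t$. Let $P_t$ be the conditional law of $f_t$, and put
$$m_t=\mathbb E_{t-1}u,\qquad F_t=\mathbb E_{t-1}f_t,\qquad \Delta_t=F_t-\min F_t .$$
For each $f$, choose a subgradient $z_t^f$ at $m_t$ of norm at most 1, and define
$$D_t^f(x)=f(x)-f(m_t)-\langle z_t^f,x-m_t\rangle .$$
This function is convex and 2-Lipschitz, with values in $[0,4]$. We omit the superscript when $f=f_t$. A bar denotes the average over $f\sim P_t$ with the argument held fixed. Thus $D_t(u)$ may be much smaller on average than $\bar D_t(u)$, because $f_t$ and $u$ are dependent.

**Gradient code.** Write $\xi=z_t-\bar z_t$ in an orthonormal eigenbasis of its conditional covariance $\Sigma_t$, with eigenvalues $\sigma_i^2$. Discard coordinates with $\sigma_i=0$, where $\xi_i=0$. Put $r^2=d^{-1}\sum_i\xi_i^2/\sigma_i^2$.

If $r>T$, the code is an overflow symbol, decoded as $\zeta_t=\mathbb E_{t-1}[\xi\mid r>T]$. Otherwise, let $\hat r$ be the largest power of two not exceeding $\max(r,1)$. Round each $\xi_i$, independently and without bias, to an adjacent multiple of
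$$b_i=\min(\sigma_i\hat r,\ d^{-1/2}).$$
Call the result $\zeta_t$. The code consists of $\hat r$ and the integers $\zeta_{t,i}/b_i$.

**Labels.** For $j\ge1$, partition the unit ball into at most $e^{3dj}$ cells of diameter at most $2^{-j}$. The *$j$-th label* of $f$ is the cell of $z_t^f$ together with the part of $f$ in Definition 2 at scale $2^{-j}$. It takes at most $e^{\eta_j}$ values, where $\eta_j=3dj+\log\mathcal N(2^{-j})$.

> **Algorithm 1** Private Bayesian OCO
>
> **Learner:**
> 1. Play $w_t\in\arg\min F_t$ and announce $P_t$ and $m_t$.
>
> **Encryption layer:**
>
> 2. If $P_t(f_t)=0$, replace $f_t$ by a fixed member of the support of $P_t$.
> 3. With probability $1-q$, where $q=C/(7\kappa)$, output a blank and stop.
> 4. Output the gradient code.
> 5. For each $j\ge1$ independently, output the $j$-th label with probability $q_j=\min\{1,\kappa/(j^2\eta_j)\}$.

**Theorem 1** (Privacy Guarantee). *Algorithm 1 is $C$-private.*

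*Proof.* Since $r<2\hat r$ and $|\xi|\le2$,
$$\sum_i(\xi_i/b_i)^2\le dr^2/\hat r^2+d|\xi|^2\le8d .$$
The integer vector in the code therefore has $\ell_1$-norm at most $4d$. There are at most $2^d\binom{5d}{d}\le(10e)^d$ such vectors. Hence the code takes at most $(10e)^d(\log_2T+2)\le e^{5\kappa}$ values.

The coins in steps 3 and 5 are independent of the input. Conditioning on them gives
$$I(f;Y)\le q\Big(5\kappa+\sum_jq_j\eta_j\Big)\le7q\kappa=C.\qquad\square$$

The next theorem says that, up to an additive term, $\kappa/C$ private users are worth one non-private user.

**Theorem 2** (Regret Guarantee). *For every class as in Definition 1, every $0<C\le\kappa$ and every $R\ge R_n(\mathcal F)$,*
$$R_T(\mathcal F,C)\le c\,\frac{\kappa}{C}\,\big(R+d+\mathcal E(\mathcal F)\big).$$
*In particular, $R_T(\mathcal F,C)\le c(\kappa/C)(R_T(\mathcal F)+d)$ for every class of generalized linear losses.*

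Call a round *active* if its message is not blank. The coin that decides this is independent of $(w_t,f_t,u)$. So the average regret is $1/q$ times the expected regret on active rounds.

From now on we condition on the set of active rounds, which does not change any posterior. All sums over $t$ run over active rounds. Their number $K$ has unconditional mean $qT\le n$. We need three lemmas.

**Lemma 1.** *We have $\mathbb E_{t-1}\zeta_t=0$, $|\zeta_t|\le3$ and $\mathbb E_{t-1}\zeta_t\zeta_t^\top\preceq2\Sigma_t$. Moreover,*
$$\mathbb E\sum_t[f_t(w_t)-f_t(u)]\le2+\mathbb E\sum_t\big[-\langle\zeta_t,u\rangle-\Delta_t(m_t)-D_t(u)\big].\tag{1}$$

*Proof.* Replacing $\xi$ by its conditional mean on overflow preserves the mean and cannot increase the covariance. Rounding is unbiased and moves $\xi$ by at most 1. It adds a diagonal covariance with entries at most $\sigma_i^2\mathbb E_{t-1}\hat r^2/4\le\sigma_i^2/2$, because $\mathbb E_{t-1}r^2\le1$. This proves the first three claims.

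Expand $f_t(u)$ at $m_t$. Since $\langle\bar z_t,u-m_t\rangle$ and $\langle\xi,m_t\rangle$ have mean zero,
$$\mathbb E[f_t(w_t)-f_t(u)]=\mathbb E[-\Delta_t(m_t)-\langle\xi,u\rangle-D_t(u)].$$
Overflow has probability at most $T^{-2}$. Replacing $\xi$ by $\zeta_t$ therefore changes the right side by at most $4/T^2$. Summing gives (1). $\square$

The next lemma is the only place where the non-private regret is used. A *window* is an interval of active rounds between two stopping times. In statements about a window, expectations are conditional on the history at its start.

**Lemma 2.** *Let $W$ be a window, and let $x$ be any random point of $\mathcal S$ with $\mathbb E\sum_{t\in W}\langle\bar z_t,x-m_t\rangle=0$. Then*
$$-\mathbb E\sum_{t\in W}\langle\zeta_t,x\rangle\le c(R+d)+\mathbb E\sum_{t\in W}\Big[\Delta_t(m_t)+\frac{\bar D_t(x)}{48}+\frac Rn\Big].\tag{2}$$

*Proof.* Let $\epsilon=R/n$. Let $\mathcal L$ be the finite-dimensional space spanned by $\mathcal F$ and the affine functions on $\mathcal S$. We identify a vector $a$ with the function $\langle a,\cdot\rangle$. For $L\in\mathcal L$ define
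$$V(L)=\inf\ \sup_{k\ge0,\ f_1,\dots,f_k\in\mathcal F}\Big\{\sum_{s\le k}\big(f_s(w_s)-\epsilon\big)-\min_{\mathcal S}\Big(L+\sum_{s\le k}f_s\Big)\Big\},$$
where the infimum is over deterministic non-private learners.

Averaging two learners shows that $V$ is convex. It is nonincreasing in $L$, adding a constant to $L$ subtracts it from $V$, and $V(L)\ge-\min L$. Restarting an optimal $n$-round learner every $n$ rounds gives $V(0)\le R$. Splitting off the first round shows that, for any law of $f$ with mean $F$,
$$\mathbb E\,V(L+f-\min F)\le V(L)+\epsilon.\tag{3}$$

Let $Z\in\mathbb R^d$ have density $p(a)\propto e^{-|a|}$, and put $U(L)=\mathbb E\,V(L+Z)$. Then $U$ is also nonincreasing and satisfies (3). We have $U(L)\ge V(L)\ge-\min L$ by Jensen's inequality, and $U(0)\le R+d$ because $\mathbb E|Z|=d$.

Fix a round, drop its index, and put $G=\Delta+\bar D\ge0$. We claim that, for $L\in\mathcal L$ and $0<\gamma\le1/3$,
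$$\mathbb E_{t-1}U(L+300\gamma^2G+\gamma\zeta)\le U(L)+300\gamma^2\epsilon.\tag{4}$$

Write $L'=L+300\gamma^2G$ and $\varphi(a)=U(L'+a)$. Let $-\lambda_a$ be a measurably chosen subgradient of $V$ at $L'+a$, and put $\lambda=\mathbb E\lambda_Z$. By monotonicity, $\lambda_a(g)\ge0$ for every $g\ge0$ in $\mathcal L$. Translation by $a$ changes $p$ by a factor of at most $e^{|a|}$. Hence, for such $g$,
$$U(L'+a+g)\ge\varphi(a)-e^{|a|}\lambda(g).\tag{5}$$

Since $\bar D\ge0$, we have pointwise
$$f-\min F\le\big[f(m)-F(m)-\langle\xi,m\rangle\big]+\xi+\Delta+D^f .$$
The bracket is a constant function with mean zero. Apply (3) to $U$ at $L'$, then monotonicity, then (5) with $|\xi|\le2$. This gives
$$\mathbb E_{t-1}\varphi(\xi)-\varphi(0)\le\epsilon+e^2\lambda(G).\tag{6}$$

The function $\varphi$ is the convolution of $p$ with a convex Lipschitz function. It is $C^2$, and its Hessian is the convolution of $p$ with a positive semidefinite matrix measure. With $H=\nabla^2\varphi(0)$, it follows that
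$$e^{-|a|}H\preceq\nabla^2\varphi(a)\preceq e^{|a|}H .$$
By Taylor's formula, the left side of (6) is at least $\frac12e^{-2}\operatorname{tr}(H\Sigma)$. By Taylor's formula and Lemma 1,
$$\mathbb E_{t-1}\varphi(\gamma\zeta)-\varphi(0)\le e\gamma^2\operatorname{tr}(H\Sigma)\le300\gamma^2\big(\epsilon+\lambda(G)\big),$$
as $2e^5<300$. Convexity gives $U(L)\ge\varphi(0)+300\gamma^2\lambda(G)$, and (4) follows.

Iterate (4) over $W$, starting from $L=0$, and use $U(L)\ge-L(x)$ at the end. After division by $\gamma$,
$$-\mathbb E\sum_{t\in W}\langle\zeta_t,x\rangle\le\frac{R+d}{\gamma}+300\gamma\,\mathbb E\sum_{t\in W}[G_t(x)+\epsilon].$$
Finally, $G_t(x)=\Delta_t(m_t)+\langle\bar z_t,x-m_t\rangle+2\bar D_t(x)$. Taking $300\gamma=1/96$ proves (2). $\square$

**Lemma 3.** *Let $\mathcal P$ be a finite set known at the start of a window $W$. For $A\in\mathcal P$, let $B_t(A)\in\{0,1\}$ be known to the learner after round $t$. Then*
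$$\Gamma=\max_{A\in\mathcal P}\sum_{t\in W}\big[\tfrac12\mathbb E_{t-1}B_t(A)-B_t(A)\big]\quad\text{satisfies}\quad\mathbb Ee^\Gamma\le|\mathcal P| .$$

*Proof.* We have $\mathbb E_{t-1}e^{-B_t(A)}\le\exp(-\frac12\mathbb E_{t-1}B_t(A))$. So the exponential of each sum is a supermartingale. Sum over $A$. $\square$

*Proof of Theorem 2.* Fix $j\ge1$ and $h=2^{-j}$. Set $g_{t,j}^f(x)=h$ if $D_t^{f'}(x')\ge h$ for every $f'$ with the same $j$-th label as $f$ and every $x'\in\mathcal S$ in the same cell as $x$. Otherwise set $g_{t,j}^f(x)=0$.

Changing $f$ to $f'$ changes $D_t^f$ by at most $3h$, and changing $x$ to $x'$ changes it by at most $2h$. Hence $g_{t,j}^f(x)=h$ if $D_t^f(x)\ge6h$, while $g_{t,j}^f(x)=0$ if $D_t^f(x)<h$. Therefore
$$D_t^f/12\le\sum_jg_{t,j}^f\le2D_t^f.\tag{7}$$

Apply Lemma 3 to the cells at scale $2^{-j}$, with $W$ the set of all active rounds. Let $B_t(A)$ indicate that the $j$-th label was sent and $g_{t,j}>0$ on $A$. Then $\mathbb E\Gamma\le3dj$. Evaluate the sum defining $\Gamma$ at the cell of $u$. The sending coin is independent of the past and of $(f_t,u)$, so
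$$\mathbb E\sum_t\big[\tfrac12\bar g_{t,j}(u)-g_{t,j}(u)\big]\le\frac{3dj\,2^{-j}}{q_j}\le3dj\,2^{-j}+3j^32^{-j}\eta_j .$$
Here we used $\kappa\ge d$. Summing over $j$ and using (7),
$$\mathbb E\sum_t\bar D_t(u)\le48\,\mathbb E\sum_tD_t(u)+c(d+\mathcal E).$$

Insert this into (2) with $x=u$, and then into (1). The terms $\Delta_t(m_t)$ and $D_t(u)$ cancel. The regret on active rounds is thus at most $c(R+d+\mathcal E)+KR/n$. Average over $K$ and divide by $q$. $\square$

## 3. EXTENSION TO ARBITRARY LOSS CLASSES

For $d\ge2$ the entropy sum can be infinite, and labels become too expensive. We instead divide time into a few windows. In each window we apply Lemma 2 to the posterior mean at the end of the window. Curvature at that point can be detected on a coarse partition, with one extra bit per user.

Put $k=d+1$, $\beta=1/(20k)$ and $s_j=2^{1-2^j}$. Let $J$ be the least index with $s_J\le1/T$. Let $j_0$ be the largest $j\in\{1,\dots,J\}$ with $1/s_j\le R+2$. The *levels* are the indices $j_0\le j\le J$. Define
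$$s_{j_0}^+=1,\qquad s_j^+=s_{j-1}\ \ (j>j_0),\qquad\Lambda_j=8k\,2^{\beta2^j},\qquad\delta_j=\frac1{32k\Lambda_j^2}.$$

For an affine function $\ell=a_0+\langle a,\cdot\rangle$ on $\mathbb R^d$, put $|\ell|_*=|a_0|+|a|$. A probability measure $\nu$ on $\mathcal S$ defines norms
$$\|\ell\|_{j,\nu}=\int|\ell|\,d\nu+s_j|\ell|_*$$
on this $k$-dimensional space. Call $\nu$ *close* to $\mu$ if, at every level,
$$\Lambda_j^{-1}\|\cdot\|_{j,\mu}\le\|\cdot\|_{j,\nu}\le\Lambda_j\|\cdot\|_{j,\mu}.\tag{8}$$

**Windows.** Let $\mu$ be the posterior of $u$ at the start of a window. To avoid large jumps, the learner examines each non-blank message gradually. It generates an infinite sequence of independent noisy copies of $Y_t$. In each copy, the true symbol is twice as likely as any other symbol of the finite alphabet.

Each copy changes the posterior probabilities by factors in $[1/2,2]$, and these posteriors converge to the posterior given $Y_t$. If one of them is not close to $\mu$, the window *closes* with round $t$, and $\nu$ denotes the first such posterior. The next window starts from the full history. If the window survives the last active round, $\nu$ denotes the final posterior.

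Closeness is preserved under limits, so in both cases $\nu$ satisfies (8) with $2\Lambda_j$ in place of $\Lambda_j$. The copies reveal nothing beyond $Y_t$.

**Partitions.** At the start of the window, choose for each level an Auerbach basis $\ell_1,\dots,\ell_k$ of $\|\cdot\|_{j,\mu}$. Its elements have norm 1, and the coordinates of any $\ell$ are bounded by $\|\ell\|_{j,\mu}$. Put $\rho_j(x)=\sum_i|\ell_i(x)|$. On $\mathcal S$ we have
$$|\ell(x)|\le\|\ell\|_{j,\mu}\,\rho_j(x),\qquad\tfrac12\le\rho_j\le\frac k{s_j},\qquad\int\rho_j\,d\mu\le k,\qquad\int\rho_j\,d\nu\le2k\Lambda_j.\tag{9}$$
The lower bound on $\rho_j$ follows by taking $\ell=1$.

On each shell $2^p\le\rho_j<2^{p+1}$, put $\hat\rho_j=2^{p+1}$. Divide the shell by a grid of side $\delta_j2^p/k$ in the coordinates $\ell_i(x)$. Points $x,x'$ in one cell then satisfy
$$|\ell(x)-\ell(x')|\le\delta_j\rho_j(x)\|\ell\|_{j,\mu}.\tag{10}$$
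There are at most $c_d2^j$ shells, each with at most $(4k/\delta_j+1)^k\le c_d2^{2^j/10}$ cells. Let $\mathcal P_j$ be the common refinement of these partitions over all levels up to $j$. Then
$$|\mathcal P_j|\le c_d^{\,j}\,2^{j^2}\,2^{2^j/5}.\tag{11}$$

Let $D_{t,j}^f(x)$ be the infimum of $D_t^f/8$ over the cell of $\mathcal P_j$ containing $x$, and put $D_{t,j_0-1}^f=0$. In this section we define
$$M_j=4\Lambda_js_j^+\hat\rho_j,\qquad g_{t,j}^f=\min\{D_{t,j}^f-D_{t,j-1}^f,\ M_j\}.$$
Both functions are nonnegative and constant on the cells of $\mathcal P_j$. Also $\sum_jg_{t,j}^f\le D_t^f/8$.

> **Algorithm 2** Private Bayesian OCO: arbitrary classes
>
> **Learner:**
> 1. Play $w_t\in\arg\min F_t$. Announce $P_t$, $m_t$ and the current $\mathcal P_j$ and $M_j$.
> 2. After the message arrives, start a new window if the current one closes.
>
> **Encryption layer:**
>
> 3. Perform steps 2–4 of Algorithm 1.
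> 4. Select level $j$ with probability $2^{-j}$, and no level with the remaining probability.
> 5. If $j$ is selected, draw $A\in\mathcal P_j$ uniformly. Output $(j,A)$ and a random bit with mean $g_{t,j}(A)/M_j(A)$.

**Theorem 3** (Privacy Guarantee). *Algorithm 2 is $C$-private.*

*Proof.* The pair $(j,A)$ is independent of the input. As in Theorem 1, $I(f;Y)\le q(5\kappa+\log2)\le C$. $\square$

**Theorem 4** (Regret Guarantee). *For every class as in Definition 1, every $0<C\le\kappa$ and every $R\ge R_n(\mathcal F)$,*
$$R_T(\mathcal F,C)\le c_d\,\frac\kappa C\,(R+1)\,\log\Big(2+\frac{\log T}{\log(2+R)}\Big).$$
*In particular, $R_T(\mathcal F,C)\le c_d(\kappa^2/C)(R_T(\mathcal F)+1)$.*

We first show that there are few windows, and then that the partitions detect enough curvature.

**Lemma 4.** *The expected number of windows is at most $1+40k^2(J-j_0+1)$.*

*Proof.* Fix a level. Put $\Pi_j(\nu)=\log\int e^{-\|\ell\|_{j,\nu}}d\ell$, and let $\pi_\nu$ be the law with density $e^{-\|\ell\|_{j,\nu}-\Pi_j(\nu)}$. The norm is affine in $\nu$, so $\Pi_j$ is convex. Its range has length at most $k\log(2/s_j)$, because $s_j|\ell|_*\le\|\ell\|_{j,\nu}\le2|\ell|_*$. Since $\mathbb E\nu=\mu$,
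$$\mathbb E\,\Pi_j(\nu)-\Pi_j(\mu)=\mathbb E\,\mathrm{KL}(\pi_\mu\|\pi_\nu).\tag{12}$$

We use two facts about a density proportional to $e^{-\|\ell\|}$ in dimension $k$. First, $\mathbb E\|\ell\|=k$. Second, if a linear functional $\phi$ has $\phi(\ell_0)=1$, then the density of $\phi(\ell)$ is at most $\|\ell_0\|/2$. Indeed, translation along $\ell_0$ shows that the logarithm of this density is $\|\ell_0\|$-Lipschitz.

Suppose that (8) fails at level $j$ for some $\ell_0$ with $\|\ell_0\|_{j,\mu}=1$. In each of the two cases below, Hahn–Banach provides the functional $\phi$, with $\phi(\ell_0)=1$.

- If $\|\ell_0\|_{j,\nu}<1/\Lambda_j$, choose $|\phi|\le\|\cdot\|_{j,\mu}$ and consider the event $|\phi|\le2k$.
- If $\|\ell_0\|_{j,\nu}>\Lambda_j$, choose $|\phi|\le\|\cdot\|_{j,\nu}/\Lambda_j$ and consider the event $|\phi|\ge1/2$.

By the two facts, the event has probability at least $1/2$ under $\pi_\mu$ and at most $2k/\Lambda_j$ under $\pi_\nu$. Hence
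$$\mathrm{KL}(\pi_\mu\|\pi_\nu)\ge\tfrac12\log\frac{\Lambda_j}{8k}=\frac\beta2\log\frac2{s_j}.$$

The successive starting and closing posteriors form a martingale. The convex potential $\sum_j\Pi_j/\log(2/s_j)$ has range at most $k(J-j_0+1)$. By (12), its total expected increase is at least $\beta/2$ times the expected number of closings. The claim follows. $\square$

**Lemma 5.** *Let $x$ be the mean of $\nu$. For every round $t$ of the window and every $f\in\mathcal F$,*
$$D_t^f(x)\le32\int\sum_jg_{t,j}^f\,d\nu+\frac8T .$$

*Proof.* Let $\ell\le D_t^f/8$ be an affine function that touches $D_t^f/8$ at $x$ and has slope at most $1/4$. Then $|\ell|_*\le1$. Put $h=\int|\ell|\,d\nu\le1$. Since $\int\ell\,d\nu=D_t^f(x)/8\ge0$,
$$D_t^f(x)\le8h,\qquad\int\ell_+\,d\nu\ge h/2 .$$
If $h\le s_J$, we are done. Otherwise choose the level $j$ with $s_j<h\le s_j^+$.

At each level $i\le j$ we have $\|\ell\|_{i,\mu}\le2\Lambda_i(h+s_i)\le4\Lambda_is_i^+$. So $M_i\ge|\ell|$ on $\mathcal S$, by (9). At level $j$ we also have $\|\ell\|_{j,\mu}\le4\Lambda_jh$. Using (10),
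$$\sum_{i\le j}g_{t,i}^f\ \ge\ \min\Big\{D_{t,j}^f,\ \min_{i\le j}M_i\Big\}\ \ge\ \ell_+-4\Lambda_jh\,\delta_j\rho_j .$$
By (9), the $\nu$-integral of the right side is at least $h/2-8k\Lambda_j^2\delta_jh=h/4$. This is at least $D_t^f(x)/32$. $\square$

*Proof of Theorem 4.* Lemmas 1–3 apply unchanged. Fix a window $W$ and a level $j$. Apply Lemma 3 to $\mathcal P_j$, with $B_t(A)$ indicating that $(j,A)$ was selected and the bit was 1. Evaluate at the cell of $u$ and multiply by $M_j(u)$. This gives
$$\mathbb E\sum_{t\in W}\big[\tfrac12\bar g_{t,j}(u)-g_{t,j}(u)\big]\le2^j|\mathcal P_j|\,\mathbb E[M_j(u)\Gamma].$$

Put $\theta=\log(|\mathcal P_j|/s_j)$. The inequality $\Gamma\le\theta+e^{\Gamma-\theta}$ and (9) give $\mathbb E[\hat\rho_j(u)\Gamma]\le2k(\theta+1)$. By (11), the right side above is therefore at most $c_ds_j^+2^{2^j/3}$.

For $j>j_0$ we have $s_j^+=2\cdot2^{-2^j/2}$, so these bounds sum to at most $c_d$. For $j=j_0$ the bound is at most $c_d(R+1)$, by the choice of $j_0$. Thus
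$$\mathbb E\sum_{t\in W}\sum_j\bar g_{t,j}(u)\le\tfrac14\,\mathbb E\sum_{t\in W}D_t(u)+c_d(R+1).\tag{13}$$

Let $x$ be the mean of $\nu$. The information that defines $\nu$ determines $W$, and it determines $m_t$, $\bar z_t$ and $\bar g_{t,j}$ for all $t\in W$. It also determines every $\zeta_t$ with $t\in W$, except possibly the last. Conditioning on this information has three consequences:

- $x$ satisfies the hypothesis of Lemma 2, because $u$ does.
- $\mathbb E\sum_{t\in W}\langle\zeta_t,x-u\rangle\le6$.
- Lemma 5, averaged over $f\sim P_t$, and (13) give
$$\mathbb E\sum_{t\in W}\bar D_t(x)\le8\,\mathbb E\sum_{t\in W}D_t(u)+c_d(R+1).$$

By (2), the window contributes at most $c_d(R+1)+\mathbb E|W|\,R/n$ to the right side of (1). Summing over windows with Lemma 4, the regret on active rounds is at most
$$c_d(R+1)(J-j_0+1)+KR/n .$$
If $j_0<J$, the definitions give $2^{J-j_0}\le4(1+\log_2T)/\log_2(R+2)$. Average over $K$ and divide by $q$. $\square$

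## 4. EXACT RESULTS FOR LINEAR REGRESSION

Let $\mathcal S$ be the unit ball. Let $\mathcal F_{\rm LS}$ consist of the losses $\frac14(\langle x,w\rangle-y)^2$ with $|x|,|y|\le1$. These are generalized linear and $\frac12$-exp-concave, so $R_T(\mathcal F_{\rm LS})\le cd\log T$ by [8].

Gaussian noise of fixed variance $\sigma^2$ on the gradient cannot approach this rate. Take $d=1$. Let each user have loss $\frac14(w-y)^2$ with probability $\delta$ and zero loss otherwise, for a fixed unknown $y=\pm1$. Each message has $\chi^2$-divergence at most $\delta^2(e^{1/\sigma^2}-1)$ from pure noise. If $\delta$ is a small enough multiple of $T^{-1/2}$, the two transcript laws are within total variation $1/2$. The excess risks of any $w$ in the two cases sum to at least $\delta/2$, so the regret is $\Omega(\sqrt T)$.

The best private algorithm does exponentially better, but it does not match the non-private rate.

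**Theorem 5** (Exact Rate). *There are universal constants $c_1,c_2,T_0>0$ with the following property. If $T\ge T_0$, $d\le T^{1/10}$ and $T^{-1/10}\le C\le\kappa$, then*
$$c_1\,\frac\kappa C\,d\log T\ \le\ R_T(\mathcal F_{\rm LS},C)\ \le\ c_2\,\frac\kappa C\,d\log T .$$
*In this range, the supremum of $R_T(\mathcal F,C)/(R_T(\mathcal F)+d)$ over classes of generalized linear losses is therefore $\Theta(\kappa/C)$.*

*Proof.* The upper bound follows from Theorem 2. For the lower bound, we spread the Fisher information evenly over many magnitudes of the feature vector.

Put $N=\lceil\frac18\log_2T\rceil$, $Z=\sum_{j=1}^N4^j$ and $\varrho=N/(dZ)$. For $|\theta|\le1/2$, let each user independently draw $(j,\varsigma)\in\{1,\dots,N\}\times\{\pm1\}^d$ with probability
$$\frac{4^j}{Z}\,2^{-d}\,(1+\langle\theta,v\rangle),\qquad\text{where } v=2^{-j}\varsigma/\sqrt d .$$
Its loss is $\frac14(\langle v,w\rangle-1)^2$. We have $\mathbb Evv^\top=\varrho I$ and $\mathbb Ev=\varrho\theta$. So the excess risk of $w$ over $\theta$ is $\frac\varrho4|w-\theta|^2$.

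Fix a channel of capacity at most $C$. By the redundancy–capacity theorem [18], there is a law $Q$ such that the output law of each of our finitely many inputs has KL divergence at most $C$ from $Q$. Let $W_{j,\varsigma}$ be the output densities with respect to $Q$. With $\varsigma$ uniform, put
$$a_j=\mathbb E_\varsigma W_{j,\varsigma},\qquad e_j=\big|\mathbb E_\varsigma[W_{j,\varsigma}\,\varsigma]\big|/\sqrt d\ \le a_j,\qquad\Xi=\sum_j4^ja_j .$$
Let $\psi(a)=a\log a-a+1\ge0$. Then
$$\int\psi(a_j)\,dQ\le C,\qquad\int\frac{e_j^2}{a_j}\,dQ\le\frac{2C}d.\tag{14}$$
The first bound is convexity of the divergence. For the second, fix $j$ and take $\varsigma$ uniform. Pinsker's inequality and independence of the coordinates give
$$\mathbb E\big|\mathbb E[\varsigma\mid Y]\big|^2\le2\sum_iI(\varsigma_i;Y)\le2I(\varsigma;Y)\le2C.$$

Under $\theta$, the message density is at least $\Xi/(2Z)$, and its gradient in $\theta$ has norm at most $Z^{-1}\sum_j2^je_j$. The trace of its Fisher information is thus at most $2\mathcal I/Z$, where
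$$\mathcal I=\int\frac{(\sum_j2^je_j)^2}{\Xi}\,dQ .$$
Cauchy–Schwarz and (14) give $\mathcal I\le2CN/d$.

We next show that $\mathcal I\le cCN/\log N$ when $N\ge e^4$. At each output, call $j$ *large* if $a_j>\sqrt N$ and *small* otherwise. At the cost of a factor 2, we may treat the two parts of the numerator separately.

By Cauchy–Schwarz, the large indices contribute at most
$$\sum_{j\text{ large}}a_j\le\frac4{\log N}\sum_j\psi(a_j),$$
whose integral is at most $4CN/\log N$.

For the small indices, split the sum according to whether $2^j\le r$. For every $r>0$ this gives $\sum_{\rm small}2^ja_j\le2r\sqrt N+\Xi/r$. Optimizing $r$ shows that they contribute at most $8\sqrt N$ pointwise. We use this bound on the set $\{a_N<1/2\}$, which has $Q$-measure at most $C/\psi(1/2)\le7C$.

Outside that set, $\Xi\ge4^N/2$. There the small indices contribute at most
$$2\Big(\sum_{j\text{ small}}2^{j-N}e_j\Big)^2\le4\sqrt N\sum_j2^{j-N}\frac{e_j^2}{a_j},$$
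whose integral is at most $16C\sqrt N$. Altogether,
$$\mathcal I\le\frac{8CN}{\log N}+144C\sqrt N\le\frac{cCN}{\log N}.$$

Since $d+\log N\ge\kappa/3$, the two bounds give $\mathcal I\le cCN/\kappa$ for every $N$. Hence each message has Fisher information of trace at most $c_0Cd\varrho/\kappa$, for a universal $c_0$ and any history. Conditional Fisher informations add along the transcript. The regularity conditions hold because, relative to $\theta=0$, the likelihood is a product of affine functions of $\theta$ with values in $[1/2,3/2]$.

We now use the van Trees inequality [19]. Let $\theta$ have density $\prod_ia^{-1}\cos^2(\pi\theta_i/2a)$ on $[-a,a]^d$. If the data have Fisher information of trace at most $I_0$, then every estimator has mean squared error at least $d^2/(I_0+\pi^2d/a^2)$.

Take $a=1/(2\sqrt d)$ and regard $w_t$ as the estimator. The expected excess risk in round $t$ is at least
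$$\frac\varrho4\cdot\frac{d^2}{c_0tCd\varrho/\kappa+4\pi^2d^2}=\frac{d\kappa}{4c_0C}\cdot\frac1{t+t_0},\qquad t_0=\frac{4\pi^2d\kappa}{c_0C\varrho}.$$
Since $1/\varrho\le8dT^{1/4}$, our assumptions give $t_0\le cT^{0.65}$. Summing over $t\le T$ gives average regret at least $c_1(\kappa/C)\,d\log T$. The worst-case regret is at least this average. $\square$

## 5. CONCLUSION

For Lipschitz convex losses in fixed dimension and a fixed leakage budget, the worst-case price of mutual-information privacy lies between $\log\log T$ and $(\log\log T)^2$, up to constants. For generalized linear losses, in the range of Theorem 5 and relative to $R_T+d$, it is $\Theta((d+\log\log T)/C)$, and least squares attains it. Individual classes can be cheaper, as [1] shows for the class of all Lipschitz losses.

We have not determined whether the second factor $\log\log T$ is ever needed. For a fixed class, it can matter only if the entropy sum is infinite and the regret is subpolynomial. Our algorithms also depend on the class and the horizon, and finding efficient versions remains open.
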